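# The sharp Malliavin regularity of signals in the robust portfolio problem for an insider

Claude

*Autonomous unpublished manuscript*

## Abstract

Malliavin calculus defines the wealth of an insider without assuming that the driving noise $W$ is a semimartingale, at the cost of requiring differentiable portfolios. We determine how regular the insider's signals must be to survive this requirement in the robust logarithmic game of Yu and Cheng, with constant coefficients and a quadratic penalty. Their conclusion that an optimal pair makes $W$ a semimartingale holds for all filtrations generated by signals in $D^{s,p}$ ($s\ge0$, $1<p<\infty$) if and only if $s\ge2$ and $p\ge3$.

For every other pair $(s,p)$, we construct a forecast with values in $D^{s,p}$ that equals the whole path of $W$ on the trading interval with probability arbitrarily close to one, and that no admissible portfolio can use. Merton's portfolio is then optimal, although $W$ is a semimartingale on no interval. The conclusion is therefore false for general filtrations. The threshold comes from a sharp chain rule on the Wiener space, which we prove for signals of real order and targets of integer order.

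## 1 Introduction

The portfolio problem of Merton [15] asks for the proportion $\pi$ of wealth in a risky asset that maximizes the expected utility of the terminal wealth $X^\pi_T$. Pikovsky and Karatzas [19] studied it for an insider, whose filtration $\mathbb H=\{\mathcal H_t\}$ is larger than the filtration $\{\mathcal F_t\}$ of the Brownian motion $W$. An insider who also doubts the model faces a game
$$\inf_\theta\sup_\pi\ \mathbb E_{\mathcal Q^\theta}\Big[\ln X_T^\pi+\frac12\int_0^T\theta_t^2\,dt\Big],\tag{1}$$
where $\theta$ is a distortion of the drift.

In general $W$ need not be an $\mathbb H$-semimartingale. Biagini and Øksendal [4] used forward integrals to show that it is one whenever an optimal portfolio exists. Ankirchner and Imkeller [2] and Larsen and Žitković [12] showed that a finite value is enough. These results allow the insider to trade on the indicator of any event she knows, as does the robust model of [28].

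Another line of work evaluates the forward integral by Malliavin calculus [14, 11]. Yu and Cheng [27] formulated (1) in this way for a general filtration. Their admissible portfolios satisfy
$$\pi_t\in D^{2,2}\cap D^{1,4}\quad\text{for a.e. }t.\tag{2}$$
Theorem 4.6 of [27] asserts that an optimal pair forces $W$ to be an $\mathbb H$-semimartingale, and their subsequent characterizations rest on it.

Nontrivial indicators are not Malliavin differentiable [16, Proposition 1.2.6], which is why [24] works with Hida distributions. One might still expect (2) to be harmless when the signals are themselves differentiable. We show that even signals with derivatives of all orders in $L^2$ can be unusable. The main contributions are as follows.

- **A sharp chain rule.** For real $s\ge0$, integer $k\ge1$ and $p,q\in(1,\infty)$, we find exactly when every $C_c^\infty$ function of every $Y\in D^{s,p}$ belongs to $D^{k,q}\cap D^{1,kq}$. In all other cases there is a nonconstant $Y$ whose $\sigma$-field contains no nonconstant element of that space (Theorem 2.2).

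- **An unusable forecast.** If $s<2$ or $p<3$, we construct an almost perfect forecast of $W$, with values in $D^{s,p}$, that no portfolio satisfying (2) can use. In every market with constant coefficients it is a counterexample to Theorems 4.3 and 4.6 of [27] (Theorem 5.1).

- **The exact range of validity.** If $s\ge2$ and $p\ge3$, the semimartingale conclusion holds in these markets, even when the upper value is only assumed finite (Theorem 4.1). Thus the threshold is exact (Theorem 5.3).

The closest analytic results concern $\mathbb R^n$. Dahlberg [7] found Sobolev spaces on which only linear functions act by composition, and Adams and Frazier [1] identified the role of the intersection $W^{k,q}\cap W^{1,kq}$. See [22, Chapter 5] for the loss of regularity under composition. The critical order $1+1/p$, and the use of Hardy's inequality between the zeros of a function, come from the theory of truncations of Bourdaud and Meyer [5] and Oswald [18]. Sub-$\sigma$-fields of the Wiener space were studied by Malliavin calculus in [17]. A gap between the values over regular and over all controls is known as a Lavrentiev phenomenon [13]. We know of no earlier form of the threshold or of the forecast.

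Section 2 gives the results in Malliavin calculus, and Section 3 formulates the game. Sections 4 and 5 treat regular and irregular signals, and Section 6 concludes. Appendix A collects standard facts, and Appendix B proves the results of Section 2.

## 2 Functionals of a signal by Malliavin calculus

### 2.1 Sobolev spaces and filtrations

Let $W$ be the coordinate process on the Wiener space over $[0,\infty)$, with augmented filtration $\{\mathcal F_t\}$, and fix $T>0$. For $h\in L^2(\mathbb R_+)$ put $W(h)=\int h\,dW$ and $\hat h(t)=\int_0^th$. We write $W^t$ for the path stopped at $t$.

Let $D$ be the Malliavin derivative and $L$ the Ornstein–Uhlenbeck generator. The space $D^{s,p}$ is the completion of the polynomial functionals under
$$\|F\|_{s,p}=\|(I-L)^{s/2}F\|_p .$$
Throughout, $s\ge0$ is real, $k\ge1$ is an integer and $p,q\in(1,\infty)$. We put
$$\ell=kq,\qquad \mathcal K^{k,q}=D^{k,q}\cap D^{1,\ell}.$$
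The space in (2) is $\mathcal K^{2,2}$.

We denote the standard normal density by $\gamma$. For a function $\beta$ on $\mathbb R$ we write $\|\beta\|_{s,p}=\|\beta(\xi)\|_{s,p}$, where $\xi=W(e)$ for any unit vector $e$.

**Definition 2.1.** A filtration $\mathbb H=\{\mathcal H_t\}_{0\le t\le T}$ is *generated by signals in $D^{s,p}$* if
$$\mathcal H_t=\bigcap_{t'>t}\big(\mathcal F_{t'}\vee\sigma(\mathcal Y_{t'})\big)$$
for an increasing family of sets $\mathcal Y_t\subset D^{s,p}$. If a single random variable or process $Y$ is revealed at time $0$, we write $\mathbb H^Y$.

A filtration is *$(k,q)$-invisible* if, for each $t<T$, every $\mathcal H_t$-measurable element of $\mathcal K^{k,q}$ is $\mathcal F_t$-measurable.

### 2.2 The chain rule

Consider the condition
$$s\ge k,\qquad \ell\le\min\{sp,\,p+1\},\qquad \ell<\max\{sp,\,p+1\}.\tag{R}$$

**Theorem 2.2.**

(i) *If* (R) *holds, then $f(Y_1,\dots,Y_n)\in\mathcal K^{k,q}$ for all $Y_1,\dots,Y_n\in D^{s,p}$ and $f\in C_c^\infty(\mathbb R^n)$.*

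(ii) *If* (R) *fails, there is a nonconstant $Y\in D^{s,p}$ such that every $\sigma(Y)$-measurable element of $\mathcal K^{k,q}$ is constant.*

For $k\ge2$, condition (R) reduces to $s\ge k$ and $p\ge kq-1$. For $\mathcal K^{2,2}$ it therefore reads $s\ge2$, $p\ge3$. For $\mathcal K^{1,2}=D^{1,2}$ it reads $s\ge\max\{1,2/p\}$.

The exponent $p+1$ has a simple explanation. A signal bounded in $D^{s,p}$ can have size and gradient about $\lambda$ on an event of probability about $\lambda^{-p}$. It then lies in $(-1,1)$ on only a fraction $1/\lambda$ of that event. Part (i) rests on the following precise form of this gain.

**Proposition 2.3.** *Suppose that either $p<\ell<p+1$ and $s=\ell/p$, or $\ell=p+1$ and $1+1/p<s\le2$. Then for every polynomial functional $Y$ and every $M>0$,*
$$\mathbb E\big[|DY|^\ell\,1_{\{|Y|<M\}}\big]\le C_{s,p}\,M^{\ell-p}\,\|Y\|_{s,p}^p .$$

The case $s=2$ is close in spirit to the trace estimates on level sets in [6].

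### 2.3 Opaque functions

Let $\mathcal U$ be the set of $u\in C^{k-1}(\mathbb R)$ such that $u^{(k-1)}$ is locally absolutely continuous and $\int|u'|^\ell\gamma\,dx<\infty$. Elements of $\mathcal K^{k,q}$ restrict to elements of $\mathcal U$ on almost every line (Lemma A.3).

**Definition 2.4.** A surjective function $\chi\in C^1(\mathbb R)$ is *opaque* if it has the following property. Whenever $f$ is Borel and $f\circ\chi$ agrees a.e. on $\{\chi'\ne0\}$ with an element of $\mathcal U$, the function $f$ is Lebesgue-a.e. constant.

For $\chi\in C^1(\mathbb R)$ define
$$w_\chi(y)=\sum_{x:\,\chi(x)=y}|\chi'(x)|^{\ell-1}\gamma(x).$$

**Proposition 2.5.**

(i) *If $w_\chi(y)=\infty$ for every $y$, then $\chi$ is opaque.*

(ii) *If* (R) *fails, then for all $c,\delta>0$ there is an opaque $\chi$, supported in $(c,\infty)$, with $\|\chi\|_{s,p}\le\delta$.*

Opaque noise hides any signal to which it is added.

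**Lemma 2.6.** *Let $\chi$ be opaque and let $\eta=W(e)$, where the unit vector $e$ vanishes on $[0,t]$. Let $Z$ be a real-valued function of $W-\eta\hat e$. Then every element of $\mathcal K^{k,q}$ that is measurable for $\mathcal F_t\vee\sigma(Z+\chi(\eta))$ is $\mathcal F_t$-measurable.*

### 2.4 An invisible forecast

Suppose that (R) fails, and fix $\delta\in(0,1)$. We now hide the whole path.

For $n\ge1$ put
$$\tau_n=T(1-2^{1-n}),\qquad e_n=\frac{1_{(\tau_n,\tau_{n+1}]}}{\sqrt{\tau_{n+1}-\tau_n}},\qquad \eta_n=W(e_n).$$
Let $h_1,h_2,\dots$ list the functions $1_{(a,b]}$ with $0\le a<b<T$ and $a,b\in T\mathbb Q$, each infinitely often. Fix a smooth function $\kappa_0$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

Let $\delta_n=2^{-n}\delta/(1+T)$. Choose $c_n\ge1$ large, and then, by Proposition 2.5, an opaque $\chi_n$ of small norm supported in $(c_n+1,\infty)$. With
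$$\psi_n(x)=x\,\kappa_0(|x|-c_n)+\chi_n(-x),$$
we can arrange that
$$\mathbb P(|\eta_n|>c_n)\le\delta_n,\qquad \|\psi_n-\mathrm{id}\|_{s,p}+\|\chi_n\|_{s,p}\le\delta_n.\tag{3}$$
The forecast is the process on $[0,T]$ given by
$$Y=W+\sum_{n\ge1}\Big[\big(\psi_n(\eta_n)-\eta_n\big)\hat e_n+\chi_n(\eta_n)\hat h_n\Big].\tag{4}$$
The $n$-th term vanishes when $|\eta_n|\le c_n$, so the sum is almost surely finite.

**Theorem 2.7.** *If* (R) *fails, the $\mathcal F_T$-measurable process* (4) *has the following properties.*

(i) *$\mathbb P(Y_t=W_t\text{ for all }t\le T)\ge1-\delta$, and $\sup_{t\le T}\|Y_t-W_t\|_{s,p}\le\delta$.*

(ii) *The filtration $\mathbb H^Y$ is $(k,q)$-invisible.*

(iii) *Every continuous $\mathbb H^Y$-local martingale on $[0,T]$ is constant in time.*

## 3 Model formulation

We take the model of [27, Section 3] with constant interest rate $r$, mean return $\mu$ and volatility $\sigma>0$, and with penalty $\theta^2/2$. Put $\iota=(\mu-r)/\sigma$. The insider has a filtration $\mathbb H$ that contains $\{\mathcal F_t\}$ and satisfies the usual conditions.

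The forward integral of [23] is the limit in probability
$$\int_0^t\pi\,d^-W=\lim_{\epsilon\downarrow0}\frac1\epsilon\int_0^t\pi_{t'}\big(W_{(t'+\epsilon)\wedge T}-W_{t'}\big)\,dt'.$$
With $V_0=\ln X_0+rT$, the terminal wealth is given by
$$\ln X_T^\pi=V_0+\int_0^T\Big(\iota\sigma\pi_t-\frac12\sigma^2\pi_t^2\Big)dt+\int_0^T\sigma\pi\,d^-W.\tag{5}$$

Write $\mathcal L^{k,p}=L^p([0,T];D^{k,p})$. For $j=1,2$, a process $\pi\in\mathcal L^{1,2}$ belongs to $\mathcal L^{1,2,j-}$ if there is $D^-\pi\in L^j(\Omega\times[0,T])$ with
$$\lim_{\epsilon\downarrow0}\int_0^T\sup_{(t-\epsilon)^+\le t'<t}\mathbb E\big|D_t\pi_{t'}-(D^-\pi)_t\big|^j\,dt=0.\tag{6}$$
In this market the admissible sets of [27] are as follows.

**Definition 3.1.** The set $\mathcal A_1'$ consists of the $\mathbb H$-adapted càglàd processes $\pi$ such that:

- $\pi\in\mathcal L^{2,2}\cap\mathcal L^{1,4}\cap\mathcal L^{1,2,2-}$, and $D^-\pi$ and $\pi^2$ belong to $\mathcal L^{1,2}$;
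- $t\mapsto\pi_t$ is bounded and left-continuous in $L^2(\Omega)$;
- $\ln X_T^\pi\in L^2(\Omega)$.

**Definition 3.2.** The set $\mathcal A_2'$ consists of the $\mathbb H$-adapted càglàd processes $\theta\in\mathcal L^{1,2,1-}$ such that:

- $\int_0^\cdot\theta\,d^-W$ is a continuous $\mathbb H$-semimartingale whose local martingale part $M^\theta$ satisfies Novikov's condition;
- the stochastic exponential $\varepsilon^\theta$ of $M^\theta$ satisfies $\mathbb E\big[(\varepsilon^\theta_T)^2+\int_0^T\theta_t^4\,dt\big]<\infty$.

We put $d\mathcal Q^\theta=\varepsilon_T^\theta\,d\mathbb P$, and denote the expectation in (1) by $J(\pi,\theta)$.

**Problem 3.3.** Find a saddle point, that is, a pair $(\pi^*,\theta^*)\in\mathcal A_1'\times\mathcal A_2'$ such that
$$J(\pi,\theta^*)\le J(\pi^*,\theta^*)\le J(\pi^*,\theta)\quad\text{for all }(\pi,\theta)\in\mathcal A_1'\times\mathcal A_2'.$$

For comparison, let $\mathcal S$ be the set of simple portfolios $\sum_i\vartheta_i1_{(t_i,t_{i+1}]}$, where the partition is finite and deterministic and each $\vartheta_i$ is bounded and $\mathcal H_{t_i}$-measurable. Their forward integrals are Riemann sums, so (5) needs no differentiability.

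**Lemma 3.4.** *For every $\mathbb H$ the following hold.*

(i) *A portfolio in $\mathcal S$ whose coefficients lie in $\mathcal K^{2,2}$ belongs to $\mathcal A_1'$.*

(ii) *The set $\mathcal A_1'$ is a linear space. For $\pi,\alpha\in\mathcal A_1'$, the variable $\ln X_T^{\pi+y\alpha}$ is a polynomial in $y$ with coefficients in $L^2(\Omega)$.*

*Proof.* (i) Take $(D^-\pi)_t=\sum_iD_t\vartheta_i\,1_{(t_i,t_{i+1}]}(t)$, which lies in $\mathcal L^{1,2}$. For $j=2$ the integrand in (6) is at most $C\sum_i\mathbb E|D_t\vartheta_i|^2$, and it vanishes outside $\bigcup_i(t_i,t_i+\epsilon]$. The other conditions are immediate.

(ii) If $\pi\in\mathcal L^{1,4}$, then $\pi^2\in\mathcal L^{1,2}$ and $\int_0^T\pi_t^2dt\in L^2(\Omega)$. So the last condition of Definition 3.1 means that $\int_0^T\pi\,d^-W\in L^2(\Omega)$. All conditions are then linear, and the second claim follows from (5). ∎

**Remark 3.5.** Assumption 4.1 of [27] asks that small bounded perturbations of $\pi^*$ be admissible, and that the derivatives $\varepsilon_T^{\theta^*}\frac{d}{dy}\ln X_T^{\pi^*+y\alpha}$ exist and be uniformly integrable for small $y$. Assumption 4.2 asks that $\vartheta1_{(t,t+h]}$ be admissible for bounded $\mathcal H_t$-measurable $\vartheta\in\bigcap_{k,p}D^{k,p}$. By Lemma 3.4, both assumptions hold in our market for every filtration.

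## 4 The regular signal case: semimartingale decomposition

We use the Hilbert space argument of Larsen and Žitković [12]. Theorem 2.2 supplies the admissible portfolios that it needs.

**Theorem 4.1.** *Let $\mathbb H$ be generated by signals in $D^{s,p}$, where $s\ge2$ and $p\ge3$. Then for every $\theta\in\mathcal A_2'$,*
$$\sup_{\pi\in\mathcal A_1'}J(\pi,\theta)=\sup_{\pi\in\mathcal S}J(\pi,\theta).\tag{7}$$
*If this quantity is finite for some $\theta$, then*
$$W_t=W_{\mathcal H}(t)+\int_0^t\phi_{t'}\,dt',\qquad 0\le t\le T,\tag{8}$$
*where $W_{\mathcal H}$ is an $\mathbb H$-Brownian motion and $\phi$ is predictable with $\int_0^T\phi_t^2dt<\infty$ a.s.*

*In particular,* (8) *holds if a saddle point exists, and then $\sigma\pi^*=\iota+\phi+\theta^*$ a.e.*

*Proof.* Put $\mathcal G_t=\mathcal F_t\vee\sigma(\mathcal Y_t)$. Let $\mathcal T_t$ be the linear span of the constants and of the variables $f(Y_1,\dots,Y_n)$, where $f\in C_c^\infty(\mathbb R^n)$ and $Y_i\in\mathcal Y_t\cup\{W_{t'}:t'\le t\}$. Let $\mathcal S_0$ be the space of simple portfolios with $\vartheta_i\in\mathcal T_{t_i}$. By Theorem 2.2(i) and Lemma 3.4, we have $\mathcal S_0\subset\mathcal S\cap\mathcal A_1'$.

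Fix $\theta$ and put $\mathcal Q=\mathcal Q^\theta$. By the monotone class theorem, $\mathcal T_t$ is dense in $L^2(\mathcal G_t,\mathcal Q)$. The filtrations $\{\mathcal G_t\}$ and $\mathbb H$ have the same predictable sets in $\Omega\times(0,T]$. Hence $\mathcal S_0$ is dense among the predictable elements of $L^2(\mathcal Q\otimes dt)$.

If $J(\cdot,\theta)$ is unbounded above on $\mathcal S_0$, both sides of (7) are infinite. Suppose that it is bounded above. Put $R_t=W_t+\iota t$, which lies in $L^2(\mathcal Q)$, and let
$$\Lambda(\alpha)=\mathbb E_{\mathcal Q}\int_0^T\alpha\,dR,\qquad\alpha\in\mathcal S_0 .$$
By (5), $\Lambda(\alpha)-\frac12\|\alpha\|^2_{L^2(\mathcal Q\otimes dt)}$ is bounded above. So $\Lambda$ is a bounded linear functional, and
$$\Lambda(\alpha)=\mathbb E_{\mathcal Q}\int_0^T\alpha_tb_t\,dt$$
for a predictable $b\in L^2(\mathcal Q\otimes dt)$.

Taking $\alpha=\vartheta1_{(t,t']}$ and using the density of $\mathcal T_t$, we see that $B=R-\int_0^\cdot b\,dt$ is a $\mathcal Q$-martingale for $\{\mathcal G_t\}$. Being continuous, it is also one for $\mathbb H$. Its quadratic variation is $t$, so it is a Brownian motion.

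Since $\mathcal Q\sim\mathbb P$, the process $W$ is a continuous $\mathbb H$-semimartingale under $\mathbb P$, and its martingale part $W_{\mathcal H}$ is a Brownian motion. By Lemma A.4, $M^\theta=\int\theta\,dW_{\mathcal H}$. Girsanov's theorem gives $B=W_{\mathcal H}-\int\theta\,dt$, which is (8) with $\phi=b-\iota-\theta$.

Every $\pi\in\mathcal A_1'\cup\mathcal S$ lies in $L^4(\mathbb P\otimes dt)$, and hence in $L^2(\mathcal Q\otimes dt)$. Thus $\int\pi\,dB$ is a $\mathcal Q$-martingale, and Lemma A.4 yields
$$J(\pi,\theta)=V_0+\frac12\mathbb E_{\mathcal Q}\int_0^T(b_t^2+\theta_t^2)\,dt-\frac12\mathbb E_{\mathcal Q}\int_0^T(\sigma\pi_t-b_t)^2\,dt .$$
The last expectation has infimum zero over $\mathcal S_0$. This proves (7), and shows that any maximizer satisfies $\sigma\pi=b$. ∎

## 5 The irregular signal case: counterexamples

In this section $k=q=2$. Suppose that $\mathbb H$ is $(2,2)$-invisible and $\pi\in\mathcal A_1'$. By (2), $\pi_t$ is $\mathcal F_t$-measurable for a.e. $t$, and by left-continuity for every $t\in(0,T]$. The forward integral in (5) is then an ordinary Itô integral, so
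$$\mathbb E\ln X_T^\pi=V_0+\frac{\iota^2T}2-\frac12\mathbb E\int_0^T(\sigma\pi_t-\iota)^2\,dt.\tag{9}$$

**Theorem 5.1.** *Suppose that $s<2$ or $p<3$. Let $Y$ be the forecast* (4) *with $\delta\le1/8$, and let $\mathbb H=\mathbb H^Y$. For any constants $r,\mu$ and $\sigma>0$ the following hold.*

(i) *Problem 3.3 has the saddle point $\pi^*=(\mu-r)/\sigma^2$, $\theta^*=0$, which is unique up to null sets. Its value is $V_0+\iota^2T/2$.*

(ii) *$W$ is not an $\mathbb H$-semimartingale on any interval $[a,b]\subset[0,T]$ with $a<b$.*

(iii) *$\sup_{\pi\in\mathcal S}\inf_{\theta\in\mathcal A_2'}J(\pi,\theta)=\infty$.*

*Proof.* By Theorem 2.7(iii), $M^\theta=0$ and $\mathcal Q^\theta=\mathbb P$ for every $\theta\in\mathcal A_2'$. Hence
$$J(\pi,\theta)=\mathbb E\ln X_T^\pi+\frac12\mathbb E\int_0^T\theta_t^2\,dt,$$
and (i) follows from (9).

If $W$ were a semimartingale on $[a,b]$, its martingale part there would vanish. It would then have finite variation on $[a,b]$, which is impossible. This proves (ii).

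For (iii), divide $[0,T]$ into $n$ equal intervals and denote increments over them by $\Delta_i$. Take $\vartheta_i=\operatorname{sgn}\Delta_iY$, which is $\mathcal H_0$-measurable. Then
$$\mathbb E[\vartheta_i\Delta_iW]\ge\mathbb E|\Delta_iW|-2\mathbb E\big[|\Delta_iW|1_{\{Y\ne W\}}\big]\ge\sqrt{T/n}\,\big(\sqrt{2/\pi}-2\sqrt\delta\big).$$
The last factor is positive. The expected forward integral in (5) therefore tends to infinity with $n$, while the other terms stay bounded. ∎

**Remark 5.2.** By Remark 3.5, this example satisfies the hypotheses of Theorems 4.3 and 4.6 of [27], and it violates both conclusions. The gap is in the last step of the proof of Theorem 4.3 there. That step passes from smooth $\mathcal H_t$-measurable test variables to a conditional expectation given $\mathcal H_t$. In our example the smooth test variables generate only $\mathcal F_t$.

The results of [2, 4, 12, 28] admit indicators as portfolios and are not contradicted. Since $Y$ is $\mathcal F_T$-measurable, the example is also valid on the Wiener space over $[0,T]$.

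Combining Theorems 4.1 and 5.1 gives the main result.

**Theorem 5.3.** *Fix $s\ge0$, $1<p<\infty$ and a market as in Section 3. The following are equivalent.*

(a) *For every filtration generated by signals in $D^{s,p}$, the existence of a saddle point implies that $W$ is a semimartingale on $[0,T]$.*

(b) *For every such filtration, the upper value* (1) *is the same over $\mathcal A_1'$ as over $\mathcal S$.*

(c) *$s\ge2$ and $p\ge3$.*

### 5.1 A real-valued signal

The threshold does not improve if the insider receives only one number. The non-semimartingale part of the next example is of the Gaussian type introduced by Jeulin and Yor [9].

**Proposition 5.4.** *If $s<2$ or $p<3$, there is an $\mathcal F_T$-measurable real variable $Y\in D^{s,p}$ such that $\mathbb H^Y$ is $(2,2)$-invisible and $W$ is not an $\mathbb H^Y$-semimartingale. Merton's portfolio maximizes $\mathbb E\ln X_T^\pi$ over $\mathcal A_1'$. If $\mu=r$, then $(0,0)$ is a saddle point of Problem 3.3.*

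*Proof.* Let $t_j=\frac T2(1-\frac1j)$ and $\zeta_j=(W_{t_{j+1}}-W_{t_j})/\sqrt{t_{j+1}-t_j}$. With the notation of Section 2.4, put
$$Z=\sum_{j\ge1}2^{-j^2}\zeta_j,\qquad Y=Z+\sum_{n\ge2}\chi_n(\eta_n).$$
By (3), $Y\in D^{s,p}$ and $\mathbb P(Y=Z)\ge1-\delta$. For each $t<T$, apply Lemma 2.6 with some $\eta_n$ such that $n\ge2$ and $\tau_n\ge t$. By the right-continuity of $\{\mathcal F_t\}$, this gives invisibility.

The optimality claims follow from (9) and from $J(0,\theta)\ge J(0,0)$.

The variable $\vartheta_j=\operatorname{sgn}\big(Y-\sum_{i<j}2^{-i^2}\zeta_i\big)$ is $\mathcal H_{t_j}$-measurable, and
$$\mathbb P(Y=Z,\ \vartheta_j\ne\operatorname{sgn}\zeta_j)=O(4^{-j}).$$
Also $\sum_j\sqrt{t_{j+1}-t_j}\,|\zeta_j|=\infty$ a.s. By the Borel–Cantelli lemma, $\sum_{j\le n}\vartheta_j(W_{t_{j+1}}-W_{t_j})\to\infty$ a.s. on $\{Y=Z\}$. For a semimartingale these sums would be bounded in probability. ∎

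### 5.2 A particular case

The exponent $3$ already appears in an explicit perturbation of the classical signal. Let $T_0>T$, $\epsilon>0$ and $\eta=W_{T_0+1}-W_{T_0}$, and put
$$Y=W_{T_0}+\epsilon\,e^{\eta^2/6}\sin\eta.\tag{10}$$
Here it matters that derivatives are taken with respect to the whole path of $W$, as in Section 2.1.

**Corollary 5.5.** *The signal* (10) *belongs to $D^{s,p}$ for all $s\ge0$ and $p<3$. Without model uncertainty, its additional logarithmic utility over $\mathcal A_1'$ is zero. Over $\mathcal S$ it lies between*
$$\frac12\ln\frac{T_0+\sqrt3\,\epsilon^2}{T_0-T+\sqrt3\,\epsilon^2}\qquad\text{and}\qquad\frac12\ln\frac{T_0}{T_0-T}.$$

*Proof.* Put $\chi(x)=\epsilon e^{x^2/6}\sin x$. Each derivative of $\chi$ is bounded by a polynomial times $e^{x^2/6}$, which gives the first claim.

Fix $y$. For all large $j$, the equation $\chi(x)=y$ has a root $x_j$ within $j^{-2}$ of $j\pi$. There $|\cos x_j+\frac13x_j\sin x_j|\ge\frac12$, so
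$$|\chi'(x_j)|^3\gamma(x_j)\ge\frac{\epsilon^3}{8\sqrt{2\pi}}.$$
Thus $w_\chi\equiv\infty$. By Proposition 2.5(i) and Lemma 2.6, $\mathbb H^Y$ is invisible, and (9) gives the second claim.

Projecting the Brownian bridge decomposition onto $\mathbb H^Y$ gives (8) with
$$\phi_t=\frac{\mathbb E[W_{T_0}-W_t\mid\mathcal H_t]}{T_0-t}.$$
Here $\mathbb E\phi_t=0$ and $\mathbb E\phi_t^2\le(T_0-t)^{-1}$. Completing the square as in Theorem 4.1 shows that the additional utility over $\mathcal S$ is $\frac12\int_0^T\mathbb E\phi_t^2\,dt$. Finally,
$$\mathbb E[\phi_t(Y-W_t)]=1,\qquad \mathbb E(Y-W_t)^2\le T_0-t+\sqrt3\,\epsilon^2,$$
and the lower bound follows from the Cauchy–Schwarz inequality. ∎

## 6 Conclusion

With constant coefficients and a quadratic penalty, $D^{2,3}$ is the largest space in the scale $D^{s,p}$ for whose signals the semimartingale theorem of [27] always holds. In any space of the scale that is not contained in it, an insider can know the future path with probability arbitrarily close to one and have no admissible way to use it.

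We have not proved that saddle points exist for regular signals. Extending Theorem 4.1 to random coefficients or price impact, and Theorem 2.2 to targets of fractional order, is also left open.

## Appendix A. Some standard results

**Lemma A.1** ([16, Section 1.5]). *For an integer $m\ge0$, the norm $\|F\|_{m,p}$ is equivalent to $\sum_{j\le m}\|D^jF\|_p$. The spaces $D^{s,p}$ decrease in $s$ and in $p$. If $F_n\to F$ in $L^p$ and $(F_n)$ is bounded in $D^{m,p}$, then $F\in D^{m,p}$.*

**Lemma A.2.** *For $0<a<1$, complex interpolation gives $[D^{s_0,p},D^{s_1,p}]_a=D^{(1-a)s_0+as_1,p}$.*

This holds because $I-L$ has bounded imaginary powers on $L^p$; see [25] and [26, Theorem 1.15.3]. In particular, $\|F\|_{s,p}\le C\|F\|_p^{1-s/m}\|F\|_{m,p}^{s/m}$ for $m=\lfloor s\rfloor+1$. So if $\beta\in C_c^\infty(\mathbb R)$, $N\ge1$ and $|\beta^{(j)}|\le AN^j$ for $0\le j\le m$, then
$$\|\beta\|_{s,p}\le C_{s,p}\,AN^s\,\mathbb P(\xi\in\operatorname{supp}\beta)^{1/p}.\tag{A.1}$$

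**Lemma A.3.** *Let $F\in\mathcal K^{k,q}$.*

(i) *Let $e$ be a unit vector. For almost every value $\omega$ of $W-W(e)\hat e$, the function $x\mapsto F(\omega+x\hat e)$ agrees a.e. with an element of $\mathcal U$, whose derivative is $\langle DF,e\rangle(\omega+x\hat e)$.*

(ii) *If $D_{t'}F=0$ for a.e. $t'>t$, then $F$ is $\mathcal F_t$-measurable.*

Part (i) follows by polynomial approximation and Fubini's theorem. Part (ii) follows from the Clark–Ocone formula in the form of [10].

**Lemma A.4** ([23]; see also [27, Remark 2.8]). *If $W$ is a semimartingale in a filtration satisfying the usual conditions, then the forward integral of an adapted càglàd process equals its Itô integral.*

## Appendix B. Proofs of the results of Section 2

### Proof of Proposition 2.3

By scaling we may take $M=1$. Note that $1<s\le2$.

*Step 1: reduction to the line.* We use the Gaussian rotation of Maurey and Pisier [20]. Let $W'$ be an independent copy of $W$, and put
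$$U(x)=Y(W\cos x+W'\sin x).$$
The process $U$ is smooth and stationary. Write $Y=\varphi(\xi_1,\dots,\xi_n)$ with independent standard normal Wiener integrals $\xi_i$, and let $\xi_i'$ be their copies. Then
$$U'(0)=\sum_i\partial_i\varphi\,\xi_i',\qquad U''(0)=\sum_{i,j}\partial_{ij}\varphi\,\big(\xi_i'\xi_j'-1_{\{i=j\}}\big)+LY.$$
Norms on a fixed chaos of $W'$ are equivalent. With Lemma A.1, this gives $\|U^{(j)}(x)\|_p\le C\|Y\|_{j,p}$ for $j=0,1,2$.

Fix $\kappa\in C_c^\infty(-1,2)$ equal to $1$ on $[0,1]$, and put $v=\kappa U$. Since $U'(0)$ is conditionally normal with variance $|DY|^2$,
$$\mathbb E|\xi|^\ell\ \mathbb E\big[|DY|^\ell1_{\{|Y|<1\}}\big]\le\mathbb E\int|v'|^\ell1_{\{|v|<1\}}\,dx.\tag{B.1}$$

*Step 2: a maximal function.* Put
$$G(x)=\sup_{h\ne0}|h|^{-s}\,|v(x+h)-v(x)-hv'(x)| .$$
We claim that
$$\mathbb E\int G^p\,dx\le C\|Y\|_{s,p}^p.\tag{B.2}$$

Let $h$ be a measurable function of $(W,W',x)$ with finitely many nonzero values. Consider the linear map
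$$Y\mapsto v(x+h)-v(x)-hv'(x).$$
For $j=1,2$, its modulus is at most $3|h|^j$ times the Hardy–Littlewood maximal function of $v^{(j)}$. So the map is bounded from $D^{j,p}$ to $L^p(|h|^{-jp}\,dx\,d\mathbb P)$, uniformly in $h$.

By Lemma A.2 and the interpolation of weighted $L^p$ spaces [3, Theorem 5.5.3], it is bounded from $D^{s,p}$ to $L^p(|h|^{-sp}\,dx\,d\mathbb P)$, uniformly in $h$. For the given $Y$, choose $h$ to attain the maximum over a finite set of nonzero rationals. Letting these sets increase proves (B.2).

By (B.1) and (B.2), it remains to prove the deterministic inequality
$$\int|v'|^\ell1_{\{|v|<1\}}\,dx\le C\int G^p\,dx.\tag{B.3}$$

*Step 3: an estimate between two roots.* Let $(a,b)$ be a bounded component of $\{v\ne y\}$, and put $z(x)=(v(x)-y)/(x-a)$. Then $z(b)=0$, and
$$|z'(x)|=\frac{|v(a)-v(x)-(a-x)v'(x)|}{(x-a)^2}\le G(x)(x-a)^{s-2}.$$
Since $v'=z+(x-a)z'$, we obtain
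$$|z(x)|\le\int_x^bG(t)(t-a)^{s-2}dt,\qquad |v'(x)|\le|z(x)|+G(x)(x-a)^{s-1}.\tag{B.4}$$
Symmetric estimates hold at $b$.

*Step 4: the case $\ell=p+1$.* Let $y\ne0$, so that $b-a\le3$. Since $s>1+1/p$, Hölder's inequality and (B.4) give
$$|v'(a)|^p=|z(a+)|^p\le C\int_a^bG^p\,dx,$$
and the same bound holds at $b$.

A root of $v=y$ with $v'\ne0$ is an endpoint of a component on which $v-y$ has the sign of $y$. Such a component is bounded. Hence
$$\sum_{v(x)=y}|v'(x)|^p\le C\int G^p\,dx .$$
Integrating over $y\in(-1,1)$ and changing variables gives (B.3).

*Step 5: the case $\ell=sp<p+1$.* Take $y=0$. All components $(a,b)$ of $\{v\ne0\}$ are bounded. By (B.4),
$$\frac{|v'(x)|}{(x-a)^{s-1}}\le G(x)+\int_1^\infty(G1_{(a,b)})\big(a+\lambda(x-a)\big)\,\lambda^{s-2}\,d\lambda .$$
Since $s<1+1/p$, the integral $\int_1^\infty\lambda^{s-2-1/p}d\lambda$ is finite. By Minkowski's inequality, the right side has norm at most $C\|G\|_{L^p(a,b)}$ in $L^p(a,b)$. Let $d(x)$ be the distance from $x$ to $\{v=0\}$. Using both endpoints and summing over components, we get
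$$\int_{\{v\ne0\}}\big(|v'|\,d^{1-s}\big)^p\,dx\le C\int G^p\,dx.\tag{B.5}$$

Now suppose that $0<|v(x)|<1$ and $v'(x)\ne0$. If $d(x)\le2/|v'(x)|$, then
$$|v'(x)|^s\le2^{s-1}|v'(x)|\,d(x)^{1-s}.$$
Otherwise take $h=-2\operatorname{sgn}(v(x))/v'(x)$. Then $v(x+h)$ has the sign of $v(x)$, while $v(x)+hv'(x)$ has the opposite sign and modulus greater than $1$. So $|v'(x)|^s\le2^sG(x)$.

Since $v'=0$ a.e. on $\{v=0\}$, these two bounds and (B.5) prove (B.3). ∎

### Proof of Proposition 2.5

(i) Every $y$ has a preimage at which $\chi'\ne0$. Suppose that $f\circ\chi=u\in\mathcal U$ a.e. on $\{\chi'\ne0\}$. Inverting $\chi$ locally shows that $f$ has a locally absolutely continuous version, for which $u=f\circ\chi$ on $\{\chi'\ne0\}$. A change of variables gives
$$\int|f'(y)|^\ell\,w_\chi(y)\,dy\le\int|u'|^\ell\gamma\,dx<\infty .$$
Hence $f'=0$ a.e.

(ii) If (R) fails, at least one of the five cases below occurs. In the first four we prove the following claim.

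> For all $M\ge1$ and $\epsilon>0$ there is $\beta\in C_c^\infty(\mathbb R)$, supported arbitrarily far to the right, with $\|\beta\|_{s,p}\le\epsilon$ and $w_\beta\ge1$ on $[-M,M]$.

Given the claim, take such functions $\beta_j$ with $M=j$ and $\epsilon=2^{-j}\delta$, with disjoint supports that lie in the prescribed half-line and tend to infinity. Then $\chi=\sum_j\beta_j$ is opaque by (i).

Below, $c$ denotes a large translation parameter.

*Case 1: $s<1$.* Fix $a\in(s,1)$ and $\kappa\in C_c^\infty$ equal to $1$ on $[-M-1,M+1]$. Put
$$\beta(c+x)=\kappa(x)\big(x+N^{-a}\sin Nx\big).$$
By (A.1), $\|\beta\|_{s,p}\le\epsilon$ for large $c$, uniformly in $N\ge1$. Fix such a $c$.

Given $|y|\le M$, choose $x_0\in(2\pi/N)\mathbb Z$ within $\pi/N$ of $y$. At the points $c+x_0\pm\pi/(3N)$, the function $\beta$ equals $y\pm\frac{\sqrt3}2N^{-a}+O(1/N)$. Between them, $\beta'\ge N^{1-a}/2$. So for large $N$ there is a root of $\beta=y$ with at least this slope. Thus $w_\beta\to\infty$ uniformly on $[-M,M]$ as $N\to\infty$.

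*Cases 2 and 3: $\ell>p+1$, or $\ell>sp$.* Fix $\kappa\in C_c^\infty(0,3)$ equal to $1$ on $[1,2]$. For $A\ge2M$ and $N\ge4\pi$, put
$$\beta(c+x)=A\kappa(x)\sin Nx .$$
Each $|y|\le M$ has at least $N/(4\pi)$ preimages in $[c+1,c+2]$, and $|\beta'|\ge AN/2$ at each of them. With (A.1), this gives
$$\|\beta\|_{s,p}^p\le CA^pN^{sp}\gamma(c),\qquad w_\beta(y)\ge C^{-1}A^{\ell-1}N^\ell\gamma(c+2).$$

If $\ell>p+1$, fix $N$ and take $A=\gamma(c)^{-a}$ with $pa<1<(\ell-1)a$. If $\ell>sp$, fix $A$ and take $N=\gamma(c)^{-a}$ with $spa<1<\ell a$. Since $\ln\gamma(c+2)/\ln\gamma(c)\to1$, the claim follows on letting $c\to\infty$.

*Case 4: $\ell=sp=p+1$.* Fix $b\in C_c^\infty(-1,1)$ with $b(x)=x$ for $|x|\le\frac12$. For $c\ge1$ and $1\le j\le n$, put
$$N_j=2^jc,\qquad b_j(x)=N_j^{-1}b\big(N_j(x-c)\big),\qquad \lambda_j=\big(N_j/\gamma(c)\big)^{1/p},$$
and let $g_j=\gamma(c)^{-1/p}(I-L)^{s/2}b_j(\xi)$.

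On $|x-c|\le1/c$ we have $e^{-2}\gamma(c)\le\gamma(x)\le e\gamma(c)$. Since $s=1+1/p$, estimate (A.1) with any exponent $\bar p\in(1,\infty)$ gives
$$\|g_j\|_{\bar p}\le C_{\bar p}\,\lambda_j^{1-p/\bar p}.$$

Fix $1<p_0<p<p_1<\infty$. For $\lambda>0$, estimate $\sum_{\lambda_j>\lambda}g_j$ in $L^{p_0}$ and $\sum_{\lambda_j\le\lambda}g_j$ in $L^{p_1}$. Both bounds are geometric sums, so Chebyshev's inequality yields
$$\lambda^p\,\mathbb P\Big(\Big|\sum_jg_j\Big|>2\lambda\Big)\le C\min\Big\{1,\ (\lambda/\lambda_1)^{p-p_0},\ (\lambda_n/\lambda)^{p_1-p}\Big\}.$$
Integrating against $d\lambda/\lambda$ gives $\mathbb E|\sum_jg_j|^p\le Cn$, with $C$ independent of $c$ and $n$.

Put $A=(e^2/\gamma(c))^{1/p}$ and $\beta=\frac An\sum_jb_j$. Then $\|\beta\|_{s,p}\le Cn^{1/p-1}$. Fix $n$ so that this is at most $\epsilon$.

On $|x-c|\le1/(2N_n)$ we have $\beta(x)=A(x-c)$. For large $c$ this linear piece covers $[-M,M]$, because $A/c\to\infty$. For $|y|\le M$ we then have $w_\beta(y)\ge A^pe^{-2}\gamma(c)=1$.

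*Case 5: $k\ge2$ and $s<k$.* Let
$$\rho(x)=\sum_{n\ge1}2^{-nk}\cos(2^nx).$$
Then $\rho\in C^{k-1}$, $|\rho|\le1$ and $|\rho'|\le1$. By Hardy's theorem [8], neither $\sum2^{-n}\cos(2^nx)$ nor $\sum2^{-n}\sin(2^nx)$ has a finite derivative at any point. So $\rho^{(k-1)}$ is absolutely continuous on no interval.

For $j\ge1$, take $\kappa_j\in C_c^\infty$ equal to $1$ on $[-j-1,j+1]$, and consider the two functions
$$\kappa_j(x)\,x\qquad\text{and}\qquad\kappa_j(x)\big(x+\tfrac12\rho(x)\big).$$
Both have derivative at least $\frac12$ on $(-j-1,j+1)$, and both cover $[-j,j]$ there. Since $s<k$, a termwise application of (A.1) shows that their far translates have arbitrarily small norms. Let $\chi$ be a sum of such translates, two for each $j$. We take disjoint supports in the prescribed half-line tending to infinity, and total norm at most $\delta$.

Suppose that $f\circ\chi=u\in\mathcal U$ a.e. on $\{\chi'\ne0\}$. The linear pieces show that $f$ has a version in $C^{k-1}$ with $f^{(k-1)}$ locally absolutely continuous.

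Suppose that $f'(y)\ne0$, and choose a preimage of $y$ in one of the rough increasing pieces. Near this point,
$$u^{(k-1)}=f'(\chi)\,\chi^{(k-1)}+P,$$
where $P$ is a polynomial in the functions $f^{(i)}(\chi)$, $i\le k-1$, and $\chi^{(i)}$, $i\le k-2$. These functions are absolutely continuous near the point, because $\chi$ is a $C^1$ diffeomorphism there. Dividing by $f'(\chi)$ shows that $\chi^{(k-1)}$ is absolutely continuous there too, a contradiction. So $f$ is constant. ∎

### Proof of Lemma 2.6

We first record an observation.

> (∗) Let $\Gamma$ be a $C^1$ curve defined on $\mathbb R$, and let $u$ be continuous with $u=f\circ\Gamma$ a.e. If $u$ takes finitely many values on $O=\{\Gamma'\ne0\}$, then $u$ is constant.

Indeed, $u$ takes the same finitely many values on $\overline O$, and it is constant on each component of the complement of $\overline O$. Its range is therefore a countable interval, that is, a point.

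Now write $F=f(W^t,Z+\chi(\eta))$ with $f$ Borel. By Lemma A.3(i), for almost every value $\omega$ of $W-\eta\hat e$, the function
$$x\mapsto f\big(\omega^t,Z(\omega)+\chi(x)\big)$$
agrees a.e. with some $u\in\mathcal U$. By opacity, $f(\omega^t,\cdot)$ is a.e. constant. The function $u$ equals this constant on $\{\chi'\ne0\}$, and by (∗) everywhere. Hence $F=\int_0^1f(W^t,y)\,dy$ a.s. ∎

### Proof of Theorem 2.2

(i) Choose polynomial functionals $Y_{i,m}\to Y_i$ in $D^{s,p}$, and put $F_m=f(Y_{1,m},\dots,Y_{n,m})$. Let $f$ be supported in $(-M,M)^n$.

The variables $|DY_{i,m}|\,1_{\{|Y_{i,m}|<M\}}$ are bounded in $L^\ell$. This is immediate if $\ell\le p$. Otherwise (R) allows us to apply Proposition 2.3 with an order not larger than $s$. In particular, $(F_m)$ is bounded in $D^{1,\ell}$.

For $1\le j\le k$, the chain rule bounds $|D^jF_m|$ by a finite sum of products of at most $k$ factors $|D^aY_{i,m}|$ with $1\le a\le k$. Each product is restricted to the event $\{\max_i|Y_{i,m}|<M\}$.

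A product with $k$ factors contains only first derivatives, so it is bounded in $L^{\ell/k}=L^q$. A product with fewer factors is bounded in $L^q$ by Hölder's inequality, because each factor is bounded in $L^p$ and
$$(k-1)q\le p+1-q<p .$$
Thus $(F_m)$ is also bounded in $D^{k,q}$. It converges to $f(Y_1,\dots,Y_n)$ in $L^\ell$, and Lemma A.1 applies.

(ii) Take $Y=\chi(\xi)$ with $\chi$ from Proposition 2.5(ii), and apply Lemma 2.6 with $t=0$ and $Z=0$. ∎

### Proof of Theorem 2.7

(i) This follows from (3), since $|\hat e_n|$ and $|\hat h_n|$ are at most $1+T$.

(ii) By the right-continuity of $\{\mathcal F_t\}$, it suffices to treat $F=f(W^t,Y)\in\mathcal K^{k,q}$ with $t<T$ and $f$ Borel. We regard $Y$ as a map on the paths for which $|\eta_n|\le c_n$ eventually. This set has full measure and is stable under adding multiples of the functions $\hat e_n$ and $\hat h_n$.

For a finite set $S$ of indices, put
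$$W_S=W-\sum_{n\in S}\eta_n\hat e_n .$$
It is independent of $(\eta_n)_{n\in S}$. For each value $\omega$ of $W_S$, formula (4) gives
$$Y\Big(\omega+\sum_{n\in S}x_n\hat e_n\Big)=Y(\omega)+\sum_{n\in S}\big[\psi_n(x_n)\hat e_n+\chi_n(x_n)\hat h_n\big].\tag{B.6}$$

*Step 1: $F$ does not depend on $\eta_n$ when $\tau_n\ge t$.* Take $S=\{n\}$ and put $\Gamma=(\psi_n,\chi_n)$. By (B.6) and Lemma A.3(i), for a.e. $\omega$ the function $x\mapsto F(\omega+x\hat e_n)$ has the form $g\circ\Gamma$ with $g$ Borel, and it agrees a.e. with some $u\in\mathcal U$.

We have
$$\Gamma(x)=(0,\chi_n(x))\ \text{ for }x>c_n+1,\qquad \Gamma(x)=(\chi_n(-x),0)\ \text{ for }x<-c_n-1 .$$
By opacity, $g(0,\cdot)$ and $g(\cdot,0)$ are each a.e. constant. Near any point with $\Gamma'\ne0$, the curve $\Gamma$ is a diffeomorphism onto a segment of one coordinate axis. So $u$ takes at most two values on $\{\Gamma'\ne0\}$, and by (∗) it is constant.

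*Step 2: $F$ is invariant under shifts of the future.* Let $h=1_{(a,b]}$ with $t\le a<b<T$ and $a,b\in T\mathbb Q$. Choose $m$ with $\tau_m\ge b$. For each real $y$,
$$Y(\omega+y\hat h)-Y(\omega)\in E:=\operatorname{span}\{\hat h,\ \hat e_n,\ \hat h_n:n<m\}.\tag{B.7}$$
Each of these generators is a multiple of $\hat h_n$ for infinitely many $n$. We can therefore choose a finite set $S\subset\{n:n\ge m\}$ such that $(\hat h_n)_{n\in S}$ spans $E$. By Step 1 and independence, $F=F_S(W_S)$ a.s. for a Borel function $F_S$.

In (B.6), restrict to $x_n>c_n+1$, where $\psi_n=0$. On this half-line $\chi_n$ is surjective and, being $C^1$, maps null sets to null sets. So Lebesgue measure is absolutely continuous with respect to the image under $\chi_n$ of the Gaussian measure on the half-line. Hence, for almost every value $\omega$ of $W_S$,
$$f\Big(\omega^t,\ Y(\omega)+\sum_{n\in S}z_n\hat h_n\Big)=F_S(\omega)\quad\text{for Lebesgue-a.e. }z\in\mathbb R^S.\tag{B.8}$$

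Fix $y$. Since $h\perp e_n$ for $n\in S$, the Cameron–Martin theorem shows that the shift by $y\hat h$ preserves the null sets of the law of $W_S$. So for a.e. $\omega$, identity (B.8) holds both at $\omega$ and at $\omega+y\hat h$.

These two paths agree up to time $t$. By (B.7), the two left sides of (B.8) differ only by a translation of $z$. Therefore $F_S(\omega+y\hat h)=F_S(\omega)$, and so $F(W+y\hat h)=F(W)$ a.s.

By Fubini's theorem and Lemma A.3(i), $\langle DF,h\rangle=0$. These functions $h$ are total in $L^2(t,T)$, and $F$ is $\mathcal F_T$-measurable. Lemma A.3(ii) shows that $F$ is $\mathcal F_t$-measurable.

(iii) Let
$$A_n=\{|\eta_j|\le c_j\text{ for all }j>n\},\qquad\mathbb P_n=\mathbb P(\cdot\mid A_n).$$
By (3), $\mathbb P(A_n)\to1$. On $A_n$, the process $W-Y$ is affine on each cell of a fixed finite partition of $[0,T]$.

Let $[a,b]$ be a cell and let $a<t<t'<b$. On $A_n$, the pair $(W^t,Y)$ determines $W^b$. Hence $\mathcal H_{t'}=\mathcal H_t$ up to $\mathbb P_n$-null sets.

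Let $M$ be a continuous $\mathbb H^Y$-local martingale under $\mathbb P$. Since $\mathbb P_n\ll\mathbb P$, it is a continuous semimartingale under $\mathbb P_n$, with the same quadratic variation [21, Chapter II]. Its local martingale part under $\mathbb P_n$ is constant on $[t,t']$, because the filtration is constant there. By continuity, $\langle M\rangle_T=0$ a.s. on $A_n$. Letting $n\to\infty$ gives $\langle M\rangle_T=0$ a.s., so $M$ is constant in time. ∎
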